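# The sequencing depth needed to reconstruct evolving gene variants from short reads

Claude

*Autonomous unpublished manuscript*

Table 1

Notes

1. Theoretical results
2. Cost of recurrent mutation
3. Practical implications and limits
4. Comparisons to earlier work

References

## Table 1

**Read depth for exact recovery of $G$ full-length genotypes from single-mutation frequencies at $T\ge3$ timepoints**

| Population | Sufficient | Necessary | Result |
|---|---|---|---|
| Each mutation arises once; at most $b$ children per genotype\* | $G^{\psi+O(1)}$ | $G^{\psi-O(1)}$ | Theorems 1, 2 |
| The same, with random fitnesses, $b=O(\log G)$ and $T=b+2$ | $G^{O(1)}$ | – | Theorem 3 |
| Mutations may recur† | $e^{O(G\log G)}$ | $e^{\Omega(G/\log G)}$ | Theorem 4 |

\* Here $\psi=\max\{2b/(T-2),\sqrt{2b}\}$, with $b$ fixed and $G\to\infty$. The $O(1)$ terms depend on neither $b$ nor $T$. Initial frequencies carry a small random perturbation.

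† Fitness gaps are at least $1/(2G)$. The upper bound uses $O(G\log G)$ timepoints.

## Note 1 | Theoretical results

Short reads show how common each mutation is, but not which mutations share a molecule. Shen, Zhao and Liu [1] showed empirically, with their method Evoracle, that the dynamics of selection can supply the missing linkage. They proved identifiability for three genotypes with known initial frequencies and noiseless data, and asked about larger populations with unknown frequencies. They also speculated that clonal interference makes reconstruction harder and that denser timepoints help.

We determine how many reads reconstruction takes when the genotypes, frequencies and fitnesses are all unknown. Suppose that each mutation arises once, and that no genotype gives rise directly to more than $b$ others. Theorems 1 and 2 show that the critical depth is $G^{\psi+O(1)}$, where

$$\psi=\max\Big\{\frac{2b}{T-2},\ \sqrt{2b}\Big\}.\tag{1}$$

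For fixed $b$, three timepoints and polynomial depth therefore suffice, even if all $G$ genotypes compete at once. More timepoints lower the exponent until $T\approx\sqrt{2b}$, after which they stop helping in the worst case.

Theorem 3 shows that this saturation requires siblings of unusually similar fitness. For random fitnesses, the depth stays polynomial even when $b$ grows like $\log G$. Theorem 4, in Note 2, allows arbitrary genotypes. Reconstruction remains possible, but the critical depth becomes $\exp(G^{1+o(1)})$.

Lemmas 1, 2 and 3 build the method. Lemma 1 extracts mean fitness from the data without knowing any genotype. Lemma 2 rebuilds the genealogy, provided that no wrong set of children imitates the right one. Lemma 3 bounds the chance of such an imitation.

### Definitions and setup

**Selection.** Genotype $g$ has fitness $w[g]\in[1/2,1]$ and initial abundance $a[g]>0$. Any relation between sequence and fitness is allowed. For $t=0,\dots,T-1$, put

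$$Z_t=\sum_g a[g]w[g]^t,\qquad x_t[g]=\frac{a[g]w[g]^t}{Z_t},\qquad \bar w_t=\boldsymbol w^\top\boldsymbol x_t=\frac{Z_{t+1}}{Z_t}.$$

The frequencies solve the selection recurrence $\boldsymbol x_{t+1}=(\boldsymbol w/\bar w_t)\odot\boldsymbol x_t$. One step changes a frequency by at most a factor of 2.

**Reads.** A genotype is a subset of $L$ mutations of a known founder sequence. For each mutation and timepoint, $n$ independent reads each report whether a random individual carries that mutation. We call $n$ the *depth*.

**Genealogy.** In this Note, each mutation arises once and never reverts. The $G$ genotypes form a tree rooted at the founder. Every other genotype carries its parent's mutations and at least one new one.

We write $\mathrm{ch}(g)$ for the children of $g$ and assume $|\mathrm{ch}(g)|\le b$, where $1\le b<G$. The *clade* $[g]$ consists of $g$ and all its descendants. A mutation that arose in $g$ has frequency $y_t[g]=\sum_{h\in[g]}x_t[h]$. Hence

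$$x_t[g]=y_t[g]-\sum_{c\in \mathrm{ch}(g)}y_t[c].\tag{2}$$

**Admissible populations.** Fix $\kappa\ge3$ and put $\delta=G^{-\kappa}$. We assume $T\ge 3$ and $L,T\le1/\delta$, together with three conditions.

- **(A1)** Fitnesses differ pairwise by at least $\delta$, and no interval of length $1/G$ contains more than $\log G$ of them.
- **(A2)** $a[g]=a^\circ[g](1+\zeta_g)$. The nominal abundances $a^\circ[g]$ are fixed. The $\zeta_g\in[0,1]$ are independent, with densities at most $1/\delta$.
- **(A3)** Let $\boldsymbol x^\circ_t$ and $Z_t^\circ$ be computed from $\boldsymbol a^\circ$. Each genotype has $x_t^\circ[g]\ge\delta$ at some timepoint. At each timepoint, some childless genotype has $x_t^\circ[g]\ge\delta$.

The perturbation in (A2) may be as small as $\delta$, and $x_t[g]\ge x_t^\circ[g]/2$ always holds. Condition (A3) lets genotypes rise late from arbitrarily low frequency, or be outcompeted early. If $T=O(\log G)$, its second half follows from the first after enlarging $\kappa$.

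An estimator is given the reads and $G,b,\kappa$. It *reconstructs* the population if it returns the exact set of genotypes, with every $x_t[g]$ and every relative fitness $w[g]/\bar w_0$ correct to within $\delta^2$. Probabilities are over the perturbation and the reads.

Throughout, $G$ is large enough in terms of $\kappa$, and $C$ denotes absolute constants. We put

$$\varepsilon=\frac{\log(b\log G)}{\log G}.$$

Thus $G^\varepsilon=b\log G\ge2$ and $\varepsilon\le2$, and $\varepsilon\to0$ whenever $b=G^{o(1)}$.

**False families.** A *false family* is a pair $(g,K)$ with $|K|\le b$ and $K\ne\mathrm{ch}(g)$, such that the clades of the members of $K\cup\mathrm{ch}(g)$ are disjoint and do not contain $g$. Members of $K\setminus \mathrm{ch}(g)$ are *strangers*.

The vector $\boldsymbol f=\boldsymbol 1_{[g]}-\sum_{c\in K}\boldsymbol 1_{[c]}$ has entries in $\{0,\pm1\}$. Its support contains $g$, all strangers and all omitted children, so it has at least two elements. Clade indicators are linearly independent, so $\boldsymbol f$ determines $(g,K)$. Define

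$$\Phi_t(\lambda)=\bar w_t\,\boldsymbol f^\top\boldsymbol x_{t+1}-\lambda\,\boldsymbol f^\top\boldsymbol x_t=\sum_h f[h]\,(w[h]-\lambda)\,x_t[h].$$

The family is *$\eta$-deceptive* if some $\lambda\in[0,2]$ gives $|\Phi_t(\lambda)|\le\eta$ for all $t\le T-2$. In that case the remainder $\boldsymbol f^\top\boldsymbol x_t$ behaves almost like one genotype of fitness $\lambda$.

Given $\lambda$, let $A$ be the set of $h$ with $f[h]\neq0$ and $|w[h]-\lambda|\ge\delta/2$. By (A1), at most one genotype in the population fails the second condition. For a set $H$ of genotypes, let $V(H)$ be the product of $|w[h]-w[h']|$ over its unordered pairs.

### Theoretical properties

**Lemma 1 (Mean fitness can be read from single-mutation frequencies)** *For $1\le t\le T-2$,*

$$\frac{\bar w_t}{\bar w_{t-1}}=\max_g\frac{y_t[g]^2}{y_{t-1}[g]\,y_{t+1}[g]},\tag{3}$$

*and every childless genotype attains the maximum.*

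*Remarks.* The formula can be used without knowing which genotypes are childless.

*Proof.* Let $Y_t=\sum_{h\in[g]}a[h]w[h]^t$. The ratio for $g$ equals

$$\frac{Y_t^2}{Y_{t-1}Y_{t+1}}\cdot\frac{\bar w_t}{\bar w_{t-1}}.$$

The first factor is at most 1 by Cauchy–Schwarz, and equals 1 when the sum has one term. ∎

**Lemma 2 (Without deceptive families, the genealogy can be rebuilt from its tips)** *Let $\eta\le\delta^8$ and $n\ge\eta^{-2}\delta^{-7}$. Outside an event of probability $\delta$, the following procedure reconstructs the population whenever no false family is $\eta$-deceptive. It uses $G^{b+C\kappa}$ arithmetic operations on the observed frequencies $\hat y$.*

Put $\xi=\eta\delta^3$.

1. Group together mutations whose observed frequencies agree within $2\xi$ at all timepoints. Keep one trajectory per group, and add the constant trajectory 1 for the founder.
2. Evaluate (3) on the observed data, using only groups with $\hat y_t[g]\ge\delta/3$. Multiply the results to get estimates $\hat\omega_t$ of $\omega_t=\bar w_t/\bar w_0$ for $t\le T-2$.
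3. Process the groups in increasing order of $\sum_t\hat y_t[g]$. For the current group $g$, try every set $K$ of at most $b$ processed groups that have no parent yet. Put $\hat r_t=\hat y_t[g]-\sum_{c\in K}\hat y_t[c]$. Accept $K$ as the children of $g$ if some $\lambda\in[0,2]$ satisfies
$$|\hat\omega_t\hat r_{t+1}-\lambda\hat r_t|\le\eta/2\quad\text{for all }t\le T-2.\tag{4}$$
Report $\hat r_t$ and $\lambda$ as the frequency and relative fitness of $g$.
4. Give each genotype the mutations in its own group and in the groups of its ancestors.

*Remarks.* The reads enter the proof only through the bound $|\hat y-y|\le\xi$. Any other source of error is tolerated within that bound.

*Proof.* By Hoeffding's inequality, all observed frequencies are within $\xi$ of the truth, except with probability $2LTe^{-2/\delta}$.

Take two distinct genotypes, named so that $g\notin[h]$, and a time with $x_t^\circ[g]\ge\delta$. Since $Z_t\le2Z_t^\circ$, the inequality $|y_t[g]-y_t[h]|\le\eta$ confines $\zeta_g$ to an interval of length $4\eta/\delta$, given the other perturbations. So, except with probability $4G^2\eta/\delta^2$, any two clades differ by more than $\eta$ at some timepoint. Step 1 is then correct. The two exceptional probabilities sum to less than $\delta$.

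In step 2, every retained group has $y_t\ge\delta/4$ and $y_{t\pm1}\ge\delta/8$. By (A3), a childless genotype is retained. Each maximum therefore has relative error at most $C\xi/\delta$. As $T\le1/\delta$ and $\omega_t\le2$, we get $|\hat\omega_t-\omega_t|\le C\xi/\delta^2$.

In step 3, a parent's sum exceeds its child's by at least $\delta/2>2T\xi$, so descendants are processed first. Suppose that all decisions before $g$ were correct. The available groups then include $\mathrm{ch}(g)$, and their clades are disjoint and avoid $g$. Every set tried is thus either $\mathrm{ch}(g)$ or forms a false family with $g$.

Replacing estimates by true values changes the left side of (4) by at most $C\xi/\delta^2\le\eta/2$. By (2), the true children pass with $\lambda=w[g]/\bar w_0$. A false family that passed would have $|\Phi_t(\lambda\bar w_0)|\le\eta$ for all $t\le T-2$, which is excluded. By induction the tree is correct.

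Frequencies have error at most $(b+1)\xi\le\delta^2$. An accepted $\lambda$ satisfies $|\lambda-w[g]/\bar w_0|\,x_t[g]\le\eta$ for all $t\le T-2$. Some such $t$ has $x_t[g]\ge\delta/4$, so the fitness error is at most $4\eta/\delta\le\delta^2$. Finally, there are at most $G^{b+1}$ tests, each of which intersects $T-1$ intervals. ∎

**Lemma 3 (Families with spread-out fitnesses are rarely deceptive)** *Fix a collection of false families and a number $Q\ge1$. Suppose that for every $\lambda\in[0,2]$, the members with $|A|\ge2$ can be split into at most $5G$ classes as follows. Each class has an integer $2\le m\le T-1$ and a number $V_0>0$ such that every member has an $m$-element set $H\subseteq A$ with $V(H)\ge V_0$, and*

$$8^{m^2}\,\frac{\text{size of the class}}{V_0}\le Q^{m-1}.\tag{5}$$

*Put $\eta=\delta^8/Q$. Then, with probability at least $1-\delta$, no member of the collection is $\eta$-deceptive.*

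*Proof.* Since $|\boldsymbol f^\top\boldsymbol x_t|\le1$, it suffices to rule out the event

$$|\Phi_t(\lambda)|\le2\eta\quad\text{for all }t\le T-2\tag{6}$$

for $\lambda$ in a grid of at most $3/\eta$ points. Fix such a $\lambda$ and a false family.

**Case 1: $|A|\le1$.** The support of $\boldsymbol f$ is then $\{h,h'\}$ with $h\in A$. For $t\le T-3$,

$$\bar w_t\Phi_{t+1}-w[h']\Phi_t=\pm(w[h]-\lambda)(w[h]-w[h'])\,x_t[h].$$

Some such $t$ has $x_t[h]\ge\delta/8$. The right side then has modulus at least $\delta^3/16>4\eta$, so (6) is impossible.

**Case 2: $|A|\ge2$.** Write $H=\{h_1,\dots,h_m\}$ and $p_i(z)=\prod_{l<i}(z-w[h_l])$. The absolute values of the coefficients of $p_i$ sum to at most $2^{i-1}$. By (A3), there is a time $0\le t_i\le T-1-i$ with $x^\circ_{t_i}[h_i]\ge2^{-i}\delta$.

Combine the quantities $Z_t\Phi_t$ for $t=t_i,\dots,t_i+i-1$, using the coefficients of $p_i$. At these times $Z_t\le2Z^\circ_{t_i}$, so (6) implies

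$$\Big|\sum_h f[h]\,(w[h]-\lambda)\,p_i(w[h])\,x^\circ_{t_i}[h]\,(1+\zeta_h)\Big|\le2^{i+1}\eta.\tag{7}$$

This inequality does not involve $\zeta_{h_1},\dots,\zeta_{h_{i-1}}$. The coefficient of $\zeta_{h_i}$ has modulus at least $2^{-i-1}\delta^2|p_i(w[h_i])|$.

Condition on the perturbations outside $H$, and reveal $\zeta_{h_m},\dots,\zeta_{h_1}$ in that order. The $i$th inequality (7) has conditional probability at most $8\cdot4^i\eta\delta^{-3}/|p_i(w[h_i])|$. Multiplying over $i$ gives

$$\Pr[(6)]\le 8^{m^2}\frac{(\eta\delta^{-3})^m}{V(H)}.$$

By (5), one class contributes at most $\eta\delta^{-3}(Q\eta\delta^{-3})^{m-1}\le\eta\delta^2$. Summing over classes and grid points gives $15G\delta^2\le\delta$. ∎

**Theorem 1 (Depth $G^{\psi+O(1)}$ suffices)** *The procedure of Lemma 2, with a suitable $\eta$, reconstructs every admissible population with probability at least $1-2\delta$ once*

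$$n\ge G^{(1+C\kappa\varepsilon)\psi+C\kappa}.$$

*Remarks.* Families with tightly clustered fitnesses are more likely to deceive, but there are fewer of them. In Case 1 below, these two effects cancel when about $\sqrt{2b}$ timepoints are used.

*Proof.* Put $j=b+1$. Let $M\ge2$ be the largest integer with $M\le T-1$ and $M(M-1)/2\le j$. Put $\beta=j/(M-1)$. Then

$$M\le2\beta\le\psi+6.\tag{8}$$

The first inequality is immediate. For the second, if $M=T-1$ then $2\beta\le\psi+2$. Otherwise $j<M(M+1)/2$, so $2\beta\le M+4\le\sqrt{2j}+5\le\psi+6$.

We verify (5) for all false families, with $Q=G^{(1+C\kappa\varepsilon)\beta+C\kappa}$. Fix $\lambda$. Distances between genotypes refer to their fitnesses.

*Observation (Counting clustered families).* Let $m\le M$ and $d\ge1/G$. The number of false families for which $A$ lies within distance $d$ of some set of at most $m$ genotypes is at most

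$$G^m(dG)^j\,G^{C\varepsilon j}.\tag{9}$$

To see this, choose the centres in at most $G^m$ ways. By (A1), the support of $\boldsymbol f$ then lies in a known set $U$ with $|U|\le4mdG\log G$, which includes the one genotype that $A$ may exclude. A family is specified by $g\in U$, its strangers in $U$, and its omitted children. This leaves at most $|U|(|U|+1)^b2^b\le(4|U|)^j$ choices. Since $m\le3b$ and $G^\varepsilon=b\log G$, the bound (9) follows.

Put $m_0=\max\{2,\lfloor M/\kappa\rfloor\}$. Then $m_0-1\ge M/(3\kappa)$, so

$$j\le3\kappa(m-1)\beta\quad\text{for all }m\ge m_0.\tag{10}$$

For a family with $|A|\ge2$, let $m_1$ be the largest size of a subset of $A$ with pairwise distances at least $1/G$. All of $A$ lies within $1/G$ of such a subset. Write $S$ for the size of a class.

**Case 1: $m_1\ge M$.** Take $m=M$. Classify families by the largest $d=2^i/G$, $i\ge0$, for which $A$ has $M$ elements with pairwise distances at least $d$. Then $A$ lies within $2d$ of fewer than $M$ genotypes. We can take $V_0=d^{M(M-1)/2}\ge d^j$. The powers of $d$ cancel against (9), leaving

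$$S/V_0\le G^{M+j+C\varepsilon j}=G^{m+(1+C\varepsilon)(m-1)\beta}.$$

**Case 2: $m_0\le m_1<M$.** Classify by $m=m_1$, and take $V_0=G^{-m(m-1)/2}$. By (8), (9) and (10),

$$S/V_0\le G^{m+(1+C\kappa\varepsilon)(m-1)\beta}.$$

**Case 3: $m_1<m_0$.** Classify by $m=\min\{m_0,|A|\}$, and use any $m$ elements of $A$. Since $\kappa m\le M+2\kappa$, we can take

$$V_0=\delta^{m(m-1)/2}\ge G^{-(m-1)(\beta+\kappa)}.$$

If $m=m_0$, then (9) and (10) give $S\le G^{m+C\kappa\varepsilon(m-1)\beta}$. If $m<m_0$, counting the supports and signs of $\boldsymbol f$ gives $S\le3(2G)^m$.

In every case $m\le2(m-1)$ and $m^2\le4(m-1)\beta$, so $8^{m^2}\le G^{C\varepsilon(m-1)\beta}$. Thus (5) holds. There are at most $M+\log_2G\le5G$ classes. Lemmas 2 and 3 now show that depth $Q^2\delta^{-23}$ suffices, and (8) completes the proof. ∎

**Theorem 2 (No method succeeds below depth $G^{\psi-O(1)}$)** *Fix any perturbation law allowed by (A2), and suppose that*

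$$1\le n\le G^{(1-2\varepsilon)\psi-20}.$$

*For every estimator, there is an admissible population whose set of genotypes it finds with probability at most $C/G$.*

*Remarks.* The proof needs no upper bound on $T$. It applies to reads of any length, provided that no read spans two mutations. In Case 1, the estimator may even be told the fitness and abundance of the genotype in which each mutation arose.

*Proof.* The hypothesis forces $\varepsilon<1/2$ and $b\ge2$. Number the genotypes $1,\dots,G$, with $w[i]=(1+i/G)/2$ and $a^\circ[i]=1/G$. Each genotype other than the founder has one new mutation. For an integer $q$ chosen below, build the tree as follows.

- Genotypes $1,\dots,2q+1$ form a binary tree in which each $i\le q$ has children $2i$ and $2i+1$. Call $q+1,\dots,2q$ the *backgrounds*.
- The next $qb$ genotypes are childless. A uniformly random assignment $\pi$ attaches $b$ of them to each background.
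- The remaining genotypes form a path below $2q+1$, in increasing order.

Genotype $G$ is childless and its frequency never falls, so these populations are admissible. Distinct assignments give distinct sets of genotypes. The number of assignments is

$$P=\frac{(qb)!}{(b!)^q}\ge(q/e)^{qb}.$$

We condition on $\zeta$ and bound the average probability of finding $\pi$.

*Observation (Comparing read distributions).* Let $U_t[p]=Z_t\,y_t[p]$ for each background $p$. Consider two populations that differ only in $\pi$ and in the abundances and fitnesses of the backgrounds, with all abundances in $[1/G,4/G]$. If their values $U_t[p]$ differ by at most $e_t$, then their read distributions satisfy

$$D_{KL}\le8nG^6\sum_t2^te_t^2.\tag{11}$$

Indeed, $Z_t$ and all clade totals differ by at most $qe_t$, and $1/G\le Z_t\le4$. So mutation frequencies satisfy $|y-y'|\le G^2e_t$. Each mutation is present in some genotype and absent from the founder, so $y'(1-y')\ge2^{-t}/(8G)$. One read has divergence at most $(y-y')^2/(y'(1-y'))$. Summing over reads gives (11).

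We will split the assignments into cells within which (11) is at most $C/G^2$. By Pinsker's inequality, replacing the read distribution by one fixed representative per cell changes the success probability by at most $C/G$. After this replacement, the success probabilities of the assignments in one cell sum to at most 1.

**Case 1: $\psi=\sqrt{2b}$.** Take

$$q=\lfloor\sqrt G/(8b)\rfloor,\qquad \beta=\sqrt{b(1/2-\varepsilon)}-2,\qquad \eta=G^{-\beta}.$$

Then $\beta>0$ and $q/e\ge G^{1/2-\varepsilon}$. The assigned genotypes have fitnesses $w_*(1+\theta_i/8)$, where $w_*\le0.6$ is the lowest of them and $0\le\theta_i<G^{-1/2}$. Therefore

$$U_t[p]=a[p]w[p]^t+w_*^t\sum_{l}\binom tl8^{-l}\mu_l[p],\qquad \mu_l[p]=\sum_{\pi(i)=p}a[i]\theta_i^l\in[0,G^{-l/2}).$$

Define cells by the integers $\lfloor\mu_l[p]/\eta\rfloor$. These vanish for $l\ge2\beta$. The number of possibilities per background is at most

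$$\prod_{0\le l<2\beta}2G^{\beta-l/2}\le G^{(\beta+1)^2}\le G^{b(1/2-\varepsilon)-1}.$$

So there are at most $PG^{-q}$ cells. Within a cell we can take $e_t=\eta\,(0.675)^t$. The series in (11) converges, giving $D_{KL}\le CnG^{6-2\beta}$. This is at most $C/G^2$, because $2\beta\ge(1-2\varepsilon)\psi-4$. The average success probability is at most $G^{-q}+C/G$.

**Case 2: $\psi=2b/(T-2)>\sqrt{2b}$.** Take

$$q=\lfloor G/(4b)\rfloor,\qquad \beta=(1-\varepsilon)\psi/2-6,\qquad \eta=G^{-\beta}.$$

Then $\beta>0$ and $q/e\ge G^{1-\varepsilon}$. We also randomize each background independently. Draw $a^\circ[p]$ uniformly from $[1/G,2/G]$, and increase $w[p]$ by a uniform amount in $[0,1/(4G)]$. The populations remain admissible.

The pair $(a[p],a[p]w[p])$ has density at most $4G^3$. Given $\pi$, the vector $\boldsymbol u=(U_0[p],U_1[p])_p\in[0,1]^{2q}$ therefore has density at most $(4G^3)^q$. Together, $\boldsymbol u$ and $\pi$ determine the population.

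For each $\boldsymbol u$, split the compatible assignments into cells by the integers $\lfloor U_t[p]/\eta\rfloor$ for $2\le t<T$. As $0\le U_t[p]<1$, there are at most $G^{(\beta+1)(T-2)q}$ cells. Since $T-2<\psi$, we have $2^T\le4G^{\varepsilon\psi}$. Within a cell, (11) gives

$$D_{KL}\le32nG^{6+\varepsilon\psi-2\beta}\le32/G^2.$$

Integrating over $\boldsymbol u$ bounds the average success probability by

$$\frac{(4G^3)^q\,G^{(\beta+1)(T-2)q}}{P}+\frac CG\le G^{-q}+\frac CG.$$

In both cases, the tree, fitnesses and nominal abundances were drawn independently of $\zeta$. After averaging over $\zeta$, some fixed choice of them satisfies the same bound. ∎

**Theorem 3 (Typical populations need only polynomial depth)** *(a) Consider an admissible population with $b\le\kappa\log G$ in which every set $H$ of siblings has $V(H)\ge\delta^{|H|}$. It can be reconstructed with probability at least $1-2\delta$ once*

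$$n\ge G^{2b/(T-2)+C\kappa}.$$

*(b) Fix $c\ge2$. Take any genealogy with $b\le c\log G$ and $L\le G^c$, any nominal initial frequencies of at least $G^{-c}$, and perturbation densities at most $G^c$. Draw the fitnesses independently, with densities at most $c$ on $[1/2,1]$. Then $T=b+2$ timepoints and depth $G^{O_c(1)}$ suffice for reconstruction with probability $1-o(1)$.*

*Remarks.* If each new genotype descends from a uniformly chosen earlier one, then $b\sim\log_2G$ [2]. Part (b) then recovers all $G$ competing genotypes from $O(\log G)$ timepoints at polynomial depth.

*Proof.* (a) When step 3 of Lemma 2 tries a set $K$, the relative fitnesses of its members have already been estimated. Their estimated differences are between $1/2$ and $4$ times the true differences $|w[h]-w[h']|$.

Skip $K$ unless each subset $H$ has estimated product at least $2^{-|H|^2}\delta^{|H|}$. The true children are never skipped. Because $|H|\le\kappa\log G$, any set that is not skipped satisfies

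$$V(H)\ge4^{-|H|^2}\delta^{|H|}\ge\delta^{3|H|}\quad\text{for all }H\subseteq K.$$

The induction in Lemma 2 now needs only that false families with this property are not deceptive.

Apply Lemma 3 to these families, classified by their number $i$ of strangers. A class has at most $G^{i+1}2^b\le G^{i+1}/\delta$ members.

- If $i\le2$, take $m=2$ and any two elements of $A$.
- If $i\ge3$, take $m=\min\{i-1,T-1\}$ strangers in $A$.

In both cases we can take $V_0=\delta^{3m}$. Also $8^{m^2}\le\delta^{-3m}$ and $i\le(m-1)\big(b/(T-2)+3\big)$. So (5) holds with $Q=G^{b/(T-2)}\delta^{-15}$, and depth $Q^2\delta^{-23}$ suffices.

(b) We check the hypotheses of (a) for a large enough $\kappa=\kappa(c)$. Every nominal frequency stays above $2^{-T}G^{-c}$, which gives (A3).

Some fitness gap is below $\delta$ with probability at most $cG^2\delta$. A fixed interval of length $2/G$ contains more than $\log G$ fitnesses with probability at most $(2ec/\log G)^{\log G}$. A union bound over $G$ such intervals shows that (A1) holds with probability $1-o(1)$.

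Now let $H$ be a set of $m$ siblings with fitnesses $w_1,\dots,w_m$. All distances are at most 1, so the AM–GM inequality gives, for $2\le i\le m$,

$$\prod_{l<i}|w_i-w_l|^{-1/(2m)}\le\frac1{i-1}\sum_{l<i}|w_i-w_l|^{-1/2}.$$

The expectation of the right side over $w_i$ is at most $2c$. Integrating out $w_m,\dots,w_2$ in turn gives $E[V(H)^{-1/(2m)}]\le(2c)^m$. By Markov's inequality, $\Pr[V(H)<\delta^m]\le(2c)^m\sqrt\delta$.

There are at most $G2^b$ sets of siblings. The total failure probability is at most $G(4c)^b\sqrt\delta$, which tends to 0 for large enough $\kappa$. ∎

## Note 2 | Cost of recurrent mutation

At high mutation rates, the same mutation can arise on many backgrounds. We now drop the genealogy and the perturbation. Let $\mathcal R$ be the class of populations with at most $G$ distinct genotypes $\boldsymbol v_g\in\{0,1\}^L$, fitness gaps at least $1/(2G)$, and initial frequencies at least $\delta$. We keep $w[g]\in[1/2,1]$ and $L\le1/\delta$.

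**Theorem 4 (Arbitrary genotypes can be recovered, at exponential depth)** *(a) Let $T\ge C\kappa G\log G$ and $n\ge\exp(C\kappa G\log G)$. There is an estimator that, for every population in $\mathcal R$, succeeds with probability at least $1-\delta$ in returning the exact genotypes, and the initial frequencies and fitness ratios to within $e^{-G}$.*

*(b) There are an absolute constant $c>0$ and $G$ genotypes, with fixed fitnesses and a binary genealogy with recurrent mutations, that have the following property. For any initial frequencies of at least $\delta$, there is a second population that lacks one of these genotypes, and whose reads are within total variation $o(1)$ of the first for every $T$ and all $n\le\exp(cG/\log G)$. For some initial frequencies, both populations lie in $\mathcal R$.*

*Remarks.* Lemma 1 is unavailable, because no mutation need be private to one genotype. Instead we move to a time when the fittest genotype dominates, and continue the data to complex times. The unknown normalization then becomes a small correction. Part (b) holds for all initial frequencies above $\delta$, so perturbing them does not remove the ambiguity.

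*Proof.* (a) Put $\rho=\kappa G\log G$ and $m=\lceil C_0\rho\rceil$, for a large absolute constant $C_0$. Output any member of $\mathcal R$ whose mutation frequencies fit the data to within $4^{-m}/2$ at times $0,\dots,m$. By Hoeffding's inequality, the true population fits with probability at least $1-\delta$.

It remains to compare two members of $\mathcal R$ whose vectors of mutation frequencies satisfy $\|\boldsymbol y_t-\boldsymbol y_t'\|\le4^{-m}$ for $t\le m$. All norms here are maximum norms. Normalize each population so that its abundances sum to 1 and its fittest genotype, numbered 1, has fitness 1. The numbers $s_g=-2G\log w[g]$ are at least 1 apart within each population.

**Step 1: dominance.** Let $t_0=\lceil4\rho\rceil$ and $\alpha_g=a[g]w[g]^{t_0}/a[1]$. In both populations,

$$\sum_{g\ne1}\alpha_g\le\delta,\qquad \alpha_g\ge e^{-4\rho}.$$

So $\boldsymbol y_{t_0}$ is within $\delta$ of $\boldsymbol v_1$, and likewise for the second population. Hence $\boldsymbol v_1=\boldsymbol v_1'$. Relabel alleles so that this genotype is the zero vector. Every other genotype then has norm 1.

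**Step 2: complex times.** For complex $\tau$, define

$$\boldsymbol D(\tau)=\sum_{g,h}a[g]a'[h]\,(\boldsymbol v_g-\boldsymbol v'_h)\,(w[g]w'[h])^\tau.$$

At integers $0\le t\le m$, this equals $Z_tZ_t'(\boldsymbol y_t-\boldsymbol y'_t)$ and has norm at most $4^{-m}$.

Expand $z^\tau=\sum_lc_l(z-1)^l$. Cauchy's estimate on $|z-1|=7/8$ gives $|c_l|\le e^{C|\tau|}(8/7)^l$. Substitute $z=w[g]w'[h]\in[1/4,1]$. A term with $l\le m$ contributes at most $|c_l|2^l4^{-m}$ to $\boldsymbol D(\tau)$. A term with $l>m$ contributes at most $|c_l|(3/4)^l$. Hence

$$\|\boldsymbol D(\tau)\|\le8e^{C|\tau|}(6/7)^m.$$

For real $\omega$, put

$$\boldsymbol F(\omega)=\sum_{g\ne1}\alpha_g\boldsymbol v_ge^{-is_g\omega},\qquad R(\omega)=\sum_{g\ne1}\alpha_ge^{-is_g\omega},$$

and define $\boldsymbol F'$ and $R'$ from the second population. Then

$$\frac{\boldsymbol D(t_0+2Gi\omega)}{a[1]a'[1]}=(\boldsymbol F-\boldsymbol F')(1+R')+\boldsymbol F'(R'-R).$$

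Let $k=\lceil3\log_2G\rceil$. Since $|R'|$ and $\|\boldsymbol F'\|$ are at most $\delta$, for $|\omega|\le12k+1$ we obtain

$$\|\boldsymbol F-\boldsymbol F'\|\le e^{C\rho}(6/7)^m+2\delta|R-R'|.\tag{12}$$

**Step 3: pairing.** Among genotypes other than the fittest, pair one from each population when $|s-s'|\le1/3$. Give each unpaired genotype a dummy partner with the same $s$ and $\boldsymbol v$, and with weight $\alpha=0$. Different pairs are at least $1/3$ apart.

Let $N$ be the maximum over pairs of $\|\alpha\boldsymbol v-\alpha'\boldsymbol v'\|+\alpha'|s-s'|$. Since $\|\boldsymbol v\|=\|\boldsymbol v'\|=1$, we have $|\alpha-\alpha'|\le\|\alpha\boldsymbol v-\alpha'\boldsymbol v'\|$. Summing over pairs gives, for all real $\omega$,

$$\max\{\|\boldsymbol F-\boldsymbol F'\|,\ |R-R'|\}\le2GN(1+|\omega|).\tag{13}$$

**Step 4: isolating one pair.** Let $\boldsymbol E(\omega)$ be the contribution to $\boldsymbol F-\boldsymbol F'$ of a pair attaining $N$. Then $\boldsymbol E(0)=\alpha\boldsymbol v-\alpha'\boldsymbol v'$ and $\|\boldsymbol E(1)-e^{-is}\boldsymbol E(0)\|\ge\alpha'|s-s'|/2$. So $N\le5\max\{\|\boldsymbol E(0)\|,\|\boldsymbol E(1)\|\}$.

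Take the indicator of the $1/6$-neighbourhood of the interval between $s$ and $s'$. Convolve it $k$ times with the uniform density on $[-1/(6k),1/(6k)]$. The resulting function $\chi$ is 1 on this pair and 0 on all others. Its Fourier transform satisfies $|\hat\chi(\omega)|\le\min\{1,(6k/|\omega|)^k\}$. Fourier inversion gives, for $u\in\{0,1\}$,

$$\|\boldsymbol E(u)\|\le\int|\hat\chi(\omega)|\,\|(\boldsymbol F-\boldsymbol F')(u+\omega)\|\,d\omega.$$

Use (12) and (13) for $|\omega|\le12k$, and (13) alone beyond that. This gives

$$N\le Cke^{C\rho}(6/7)^m+Ck^2G(\delta+2^{-k})N.$$

The last term is at most $N/2$, because $\delta$ and $2^{-k}$ are at most $G^{-3}$. For large $C_0$, we conclude that $N\le e^{-6\rho}$.

A pair with a dummy, or with $\boldsymbol v\ne\boldsymbol v'$, would force $N\ge e^{-4\rho}$. So the two sets of genotypes agree. In every pair, $|s-s'|$ and $|\alpha/\alpha'-1|$ are at most $e^{-2\rho}$. The stated accuracy follows from $w[g]=e^{-s_g/(2G)}$ and $a[g]/a[1]=\alpha_ge^{s_gt_0/(2G)}$.

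(b) Number the genotypes $1,\dots,G$, with $w[i]=(1+i/G)/2$. Genotype $i\ge2$ descends from $\lfloor i/2\rfloor$ and gains the mutation labelled $(\lfloor\log_2i\rfloor,\ i\bmod2)$. These genotypes are distinct, and $L\le2\log_2G$.

Choose an integer $m$ of order $G/\log G$ with $(L+1)m<\lfloor G/8\rfloor$. By counting dimensions, there is a nonzero vector $\boldsymbol\mu$ supported on $i\le G/8$ with

$$\sum_i\mu[i]\,i^l\,(1,\boldsymbol v_i)=0\quad\text{for }0\le l<m.$$

Given $\boldsymbol x_0$, subtract the largest multiple of $\boldsymbol\mu$ that keeps all entries nonnegative. The result $\boldsymbol x_0'$ is a frequency vector that lacks some genotype.

Use these two vectors as abundances. Their $\ell_1$ distance is at most 2. So $Z_t$, and the total abundance carrying any one mutation, differ between the populations by at most

$$2\cdot2^{-t}\sum_{l\ge m}\binom tl8^{-l}\le2^{1-m}(5/8)^t.$$

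Genotype $G$ is untouched, so $Z_t,Z_t'\ge\delta$. Summing over all reads bounds the total variation by $CnL\delta^{-1}2^{-m}$. This is $o(1)$ if $c$ is small enough.

For the last claim, scale $\boldsymbol\mu$ so that an entry of largest modulus is $\mu[i_0]=1/(2G)$. Let $\boldsymbol x_0'$ be uniform on the genotypes other than $i_0$, and let $\boldsymbol x_0=\boldsymbol x_0'+\boldsymbol\mu$. Both populations lie in $\mathcal R$. ∎

## Note 3 | Practical implications and limits

**Measuring clonal interference.** When mutations arise once, the number of competitors sets only the base of the required depth. The exponent is set by the number of lineages that branch from one background.

**Choosing timepoints.** Theorems 1–3 support the advice of ref. [1] to sample more often, and show its limit. With few timepoints, doubling $T-2$ roughly takes the square root of the required depth. When siblings and their cousins have nearly equal fitness, the gain ends near $T=\sqrt{2b}$.

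**When long reads matter.** Full-length reads reveal every genotype above frequency $\delta$ at depth $O(\delta^{-1}\log G)$. Under Theorem 3(b), short reads cost only polynomially more. With extensive recurrent mutation they can cost exponentially more, whatever inference method is used.

**What is not proved.**

- The constants are not optimized, so the theorems give scaling laws rather than read counts for a particular experiment.
- Selection is deterministic and fitness is constant. Genetic drift, sequencing bias and unmodelled variants are covered only within the tolerance of Lemma 2.
- Note 1 assumes that every branching ancestor is visible at some timepoint.
- The running time is polynomial for fixed $b$, and quasi-polynomial for $b=O(\log G)$.
- The exponents in the two parts of Theorem 4 differ by a factor of order $\log^2G$.
- The upper bounds concern the procedures given here, not Evoracle's optimizer.

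## Note 4 | Comparisons to earlier work

**Methods that use evolutionary dynamics.** Evoracle [1] and Illingworth's method [3] fit selection models to short reads. Li and Barton [4] estimate linkage from changes in allele frequencies. The support for these methods is mainly empirical. Lemma 3 of ref. [1] identifies the fittest genotype, and its Lemma 5 treats three genotypes with known initial frequencies. Both assume exact data. We know of no earlier polynomial bound on the depth needed to recover a whole population in this model, and of no matching lower bound.

**Methods that use a genealogy.** Equation (2) is the standard sum rule of tumour phylogenetics [5,6]. Without a model of selection, many trees can fit the same frequencies [7]. Longitudinal constraints reduce this ambiguity [8]. The test (4) adds the requirement that the remainder in the sum rule grow like a single genotype.

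**Finite-alphabet source separation.** Behr and Munk [9] give identifiability conditions for mixtures of discrete sources, which Pelizzola et al. [10] apply to haplotypes. In our notation, this approach relies on separating the trajectories of all $2^G$ subsets of genotypes. By the pigeonhole principle, two such trajectories are within about $2^{-G/T}$ of each other. That route therefore cannot give polynomial depth from few timepoints.

**Sources of the techniques.** Barcode experiments infer mean fitness from reference lineages [11]. Lemma 1 finds such a reference within the data. Observing a linear system only up to scale is known in control theory as perspective observability [12].

Condition (A2) follows smoothed analysis [13], and the union bound in Lemma 3 is related to the isolation arguments of Beier and Vöcking [14]. The annihilating polynomials there go back to Prony. Case 1 of Theorem 2 adapts the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [15]. A related square-root exponent appears for polynomials with restricted coefficients [16]. Step 4 of Theorem 4 uses Fourier localization, as in Ingham's inequalities [17] and in super-resolution [18].
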